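# Learning Hierarchical Predictive Models of Low Interface Rank in Polynomial Time by Rewinding

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear predictive state representation (PSR) keeps in one vector everything about the past that bears on the future. When options call other options, this vector can be exponentially long, even if each option exchanges very little information with its caller. We measure that exchange by the *interface rank* $r$. We prove that the distribution of length-$H$ traces under a fixed behavior policy can be learned to total variation error $\varepsilon$ in time polynomial in $r$, $H$, the alphabet size and $1/\varepsilon$. The learner must see calls and returns, and must be able to resample the future from histories it has experienced. Nothing is assumed about singular values, nesting depth or the number of hidden states. The same guarantee holds for an unmarked and unknown hierarchy, provided it is the same in every trace. If the learner can only restore simulator states that contain more than the history, the time is also polynomial in a measure $\kappa$ of the excess. The learned model is a tree of prediction vectors computed by linear programs.

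---

A linear PSR represents state by predictions about future experience, and its size is the rank of a matrix of such predictions (Littman et al., 2002; Singh et al., 2004). Wolfe and Singh (2006) asked whether the cost of a model could be governed by the questions put to it instead of by the system behind them. They proposed a hierarchical PSR, made of small models attached to options (Sutton et al., 1999). They bounded the ranks of the components and found experimentally that the hierarchy was easier to learn than a flat model. They did not prove that small components make a hierarchy learnable.

For flat models, the corresponding problem has since been solved. Learning from independent trajectories is as hard as learning noisy parities (Mossel & Roch, 2005), but a learner that can resample from a history succeeds in time polynomial in the rank (Liu & Moitra, 2025). That result gains nothing from hierarchy. The flat rank pays for the joint state of all suspended options, so it can grow exponentially with the depth.

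In this paper we show that such a learner needs to pay only for the interface between one option and its surroundings. The main obstacle is that a hierarchical model must multiply two estimated prediction vectors together. The direct analysis of this product loses a factor of the rank at each level, which is superpolynomial even in a balanced hierarchy. We refit one vector to compensate for the errors of the other before multiplying, and this reduces the loss to an absolute constant.

## 1. Background and Definitions

An agent follows a fixed behavior policy, whose options may call other options. Its experience is recorded over a finite alphabet $\Sigma$ with three kinds of symbols.

- A *call* marks the start of an option, and may name it.
- A *return* marks the end of the innermost running option, and may name its last observation.
- A *step* is any other event. It may be a primitive action with its observation, or a whole option execution whose interior is of no interest.

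Choosing what to record amounts to choosing which questions the model must answer. The underlying system is arbitrary.

Each return is matched with the latest unmatched call. A *history* is a string with no unmatched return, and a *trace* is a history of length $H$. We write $p(x)$ for the probability that the trace begins with $x$. This includes the probabilities of the agent's recorded choices.

For finite random variables $A$ and $Y$, let $\operatorname{rank}(A;Y)$ be the rank of their matrix of joint probabilities. The *flat rank* of $p$ is the largest rank between a prefix of the trace and the remaining suffix. It is the finite-horizon counterpart of the rank of the system-dynamics matrix.

### 1.1. Rewinding

The learner has a simulator of the agent and system, with a fixed initial state and countably many states. It can save and restore states but cannot inspect them. One unit of simulation, run from a saved state with fresh randomness, produces the next symbol and a new state.

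Let $\Xi(h)$ be the set of states that can accompany history $h$, and let $p(v\mid\xi)$ be the probability that the rest of the trace is $v$ from state $\xi$. Define

$$\kappa=\max_h\sum_{v\in\Sigma^{H-|h|}}\ \sup_{\xi\in\Xi(h)}p(v\mid\xi).$$

The main case is *conditional sampling*, where the saved state is the history itself and $\kappa=1$. In general, $\kappa$ is at most the largest dimension spanned by $\{p(\cdot\mid\xi):\xi\in\Xi(h)\}$. This follows by applying Lemma 6(a) of the Appendix to finite subsets of $\Xi(h)$.

## 2. Extending the System-dynamics Matrix to Nested Options

The flat rank separates the past from the whole future. We instead separate the rest of the current option from everything else.

A string is *local* if none of its proper prefixes has an unmatched return. It is a *remainder* if it is local and ends with an unmatched return. Thus a remainder runs exactly until the current option terminates. For $0\le i<j\le H$, define two matrices.

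- $\mathcal D^{\rm in}_{i,j}$ has a row for each local $w\in\Sigma^{j-i}$, a column for each $u\in\Sigma^i$, and entries $p(uw)$.
- $\mathcal D^{\rm ret}_{i,j}$ has a row for each remainder $w\in\Sigma^{j-i}$, a column for each $(u,v)\in\Sigma^i\times\Sigma^{H-j}$, and entries $p(uwv)$.

The *interface rank* is the largest rank of these matrices. Information that passes from $u$ to $v$ without involving $w$ costs nothing. When all symbols are steps, the interface rank equals the flat rank. In general the gap can be exponential, and approximation does not close it.

**Example:** Let $H=2m$. The trace consists of $m$ nested calls, each carrying a fair bit, followed by $m$ returns, each repeating the bit of its call. In a local string, only the last symbol can be matched with an earlier call outside the string. So the interface rank is at most 2.

Now let $p'$ be any distribution with $\|p-p'\|_1\le1$ and flat rank $\rho$. Write $\bar u$ for the returns matching the calls $u$, and $p'_2$ for the marginal of $p'$ on the second half. Lemma 6(b) gives a distribution $\mu$ with $p'(uv)\le\rho\,\mu(u)p'_2(v)$. By Cauchy–Schwarz,

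$$\tfrac12\le\sum_u\min\{2^{-m},p'(u\bar u)\}\le\sum_u\sqrt{2^{-m}\rho\,\mu(u)p'_2(\bar u)}\le\sqrt{2^{-m}\rho}.$$

Hence $\rho\ge2^{m-2}$. □

**Theorem 1.** *Suppose the learner can rewind as in Section 1.1 and is given $\varepsilon\in(0,1)$, an upper bound $r$ on the interface rank, and an upper bound on $\kappa$. In time $\operatorname{poly}(r,\kappa,H,|\Sigma|,1/\varepsilon)$ it can construct a distribution $\hat p$ on $\Sigma^H$ with*

$$\mathbb E\,\|\hat p-p\|_1\le\varepsilon .$$

*The next-symbol probabilities of $\hat p$ can be computed within the same time bound, without the simulator.*

The expectation is over training. Markov's inequality gives a high-probability version. We note two applications.

**Recursive Systems:** Suppose each running option has a hidden local state with $n$ values, as in a hierarchical hidden Markov model (Fine et al., 1998). The next symbol and the new local state are drawn given the innermost local state. A call also draws the callee's initial state. On a return, the caller's new state is drawn given its old state and the callee's final state.

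Conditioning on the local state at both ends of $w$ shows that $r\le n^2$. So with conditional samples and visible calls and returns, every such system is learnable in time polynomial in $n$, $H$, $|\Sigma|$ and $1/\varepsilon$. The depth is unrestricted, and the parameters may be singular.

**Option-level Questions:** Suppose the agent chooses uniformly among options that are always available and terminate with probability one. Record each option and its last observation as one step. If the matrix of option-test predictions from saved states has rank $n$, then $r\le n$ and $\kappa\le n$. Apart from the cost of executing an option, learning then depends on the system only through $n$. When saved states are primitive histories, this is the matrix that appears in Lemmas 2 and 3 of Wolfe and Singh (2006).

## 3. Learning a Hierarchical Model

We build one predictor for each time $t<H$. Fix $t$, and let $P$ be the law of the first $t+1$ symbols $X_1,\dots,X_{t+1}$.

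**Merge Trees:** A *labelling* is a polynomially long list of efficiently computable functions of the history $X_1\cdots X_t$, called *labels*. Each label either reports one position of the history together with its symbol, or takes a padding value. Every position is reported by exactly one label. Which label reports it may depend on the history.

A *merge tree* is a binary tree whose leaves are the labels. The *inside* $A$ of a node is the tuple of labels below it. Its *outside* $Y$ consists of all other labels and $X_{t+1}$. The tree has *width at most* $\rho$ if $\operatorname{rank}(A;Y)\le\rho$ at every node and every label takes at most $\rho$ values.

The nesting of options may be deep, and it changes from trace to trace. Nevertheless one shallow merge tree serves all traces.

**Lemma 2.** *Let $d=2\lceil\log_2(2H)\rceil$. There is an explicit labelling and merge tree, independent of $p$, with depth at most $3d$ and width at most $\rho=\operatorname{poly}(r,H,|\Sigma|)$.*

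**Probability Ratios:** Consider a node with inside $C=(A,B)$ and outside $Y$, where $A$ and $B$ are the insides of its children. For values of positive marginal probability, put

$$\iota(a,b,y)=\frac{P(a,b,y)}{P_A(a)P_B(b)P_Y(y)},\qquad \iota(c,y)=\frac{P(c,y)}{P_C(c)P_Y(y)} .$$

A subscripted expectation such as $\mathbb E_{a,b,y}$ draws its arguments *independently* from their marginals. The learner can do this by taking them from separate traces.

**Lemma 3.** *Divide the labels and $X_{t+1}$ into two or three groups, each having rank at most $\rho$ against the rest. For $\zeta\in(0,1)$, there is a randomized procedure that estimates $\iota$ in time $\operatorname{poly}(\rho,\kappa,H,|\Sigma|,1/\zeta)$ per query. Its estimate satisfies $\mathbb E|\hat\iota-\iota|\le\zeta$ when the arguments are drawn from their marginals, independently of each other and of the procedure.*

Both lemmas are proved in the Appendix. Rewinding is used only through Lemma 3 and the conditional probabilities constructed in its proof.

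**The Component Models:** Given $\eta\in(0,1)$, set

$$k=\lceil10\rho^2/\eta\rceil,\qquad\zeta=\frac{\eta}{560k^2\rho^3},\qquad N=\lceil\zeta^{-3}\rceil,\qquad\mathbb B=\{z\in\mathbb R^k:\|z\|_1\le\rho\}.$$

For each node, with inside $A$, draw *anchors* $a_1,\dots,a_k$ from $P_A$ using fresh independent traces. A *component model* is a map $\phi_A$ from values of $A$ into $\mathbb B$. The vector $\phi_A(a)$ plays the role of a prediction vector: it expresses the conditional law of the outside in terms of those of the anchors. Its error is

$$e_A(a)=\Big\|P(\cdot\mid a)-\sum_i\phi_A(a)_i\,P(\cdot\mid a_i)\Big\|_1\le2\rho,\qquad e_A=\mathbb E_a\,e_A(a).$$

We let a vector stand in for an argument of $\iota$ or $\hat\iota$ by linearity. For example, $\iota(z,b,y)=\sum_iz_i\,\iota(a_i,b,y)$. For siblings $A$ and $B$, the errors become

$$e_A=\mathbb E_{a,b,y}\big|\iota(a,b,y)-\iota(\phi_A(a),b,y)\big|,\qquad e_B=\mathbb E_{a,b,y}\big|\iota(a,b,y)-\iota(a,\phi_B(b),y)\big|. \tag{1}$$

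Call $a$ *covered* if $P(\cdot\mid a)=\sum_iz_iP(\cdot\mid a_i)$ for some $z\in\mathbb B$. By Lemma 6(a), among any $k+1$ values at most $\rho$ fail to be covered by the other $k$. By exchangeability, the expected $P_A$-mass of uncovered values is at most $\rho/k$.

At a leaf, let $\phi_A(a)$ be the unit vector of the first anchor equal to $a$, or zero if there is none. Among $k+1$ draws, at most $\rho$ have a value that occurs only once. Hence $\mathbb E\,e_A\le\rho/k\le\eta$.

**Merging Two Components:** The obvious estimate of $\iota(a,b,\cdot)$ is $\iota(\phi_A(a),\phi_B(b),\cdot)$. However, (1) controls the error of $\phi_B$ only when it is paired with a typical true value $a$. Pairing it with the signed combination $\phi_A(a)$ may amplify it. We therefore replace $\phi_A(a)$ by a vector chosen to work well with the estimated sibling.

Draw a fresh sample $(b'_m,y_m)_{m\le N}$ from $P_B\times P_Y$. Define

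$$\hat J(z,g)=\frac1N\sum_m\big|\hat\iota(z,b'_m,y_m)-\hat\iota(g,\phi_B(b'_m),y_m)\big| .$$

Also define a seminorm on $\mathbb R^{k\times k}\oplus\mathbb R^k$ by

$$\|w\|_N=\frac1N\sum_m\Big|\sum_{i,j}w_{ij}\,\hat\iota(a_i,b_j,y_m)+\sum_lw_l\,\hat\iota(c_l,y_m)\Big| .$$

Here $a_i$, $b_j$ and $c_l$ are the anchors of $A$, $B$ and $C$. The coefficients of both expressions are stored during training. The model computes $\phi_C(a,b)$ as follows.

1. *Refit.* Let $g(a)$ minimize $\hat J(\phi_A(a),g)$ over $g\in\mathbb B$.
2. *Multiply and normalize.* Let $u=g(a)\otimes\phi_B(b)\in\mathbb R^{k\times k}$ and $\bar u=u/\|u\|_N$. Put $\bar u=0$ if $\|u\|_N=0$.
3. *Compress.* Let $\tilde z$ minimize $\|\bar u-z\|_N$ over $z\in\mathbb B$, where $z$ lies in the second summand. Round its coordinates toward zero to multiples of $k^{-2}$, and return the result.

Steps 1 and 3 are linear programs, with ties broken deterministically. The rounding keeps bit lengths from growing along the tree.

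**Lemma 4.** *Suppose $\operatorname{rank}(A;B,Y)$, $\operatorname{rank}(B;A,Y)$ and $\operatorname{rank}(C;Y)$ are at most $\rho$. Let $\phi_A$ and $\phi_B$ be any component models chosen before the fresh sample is drawn. Then*

$$\mathbb E\,e_C\le8\,\mathbb E\,e_A+4\,\mathbb E\,e_B+\eta .$$

*Proof.* Let $J$ and $\|\cdot\|_P$ be the population versions of $\hat J$ and $\|\cdot\|_N$, with $\iota$ in place of $\hat\iota$ and expectations in place of averages. Let $\Delta_1$ and $\Delta_2$ be the least numbers such that, for all arguments,

$$|\hat J(z,g)-J(z,g)|\le\Delta_1(\|z\|_1+\|g\|_1),\qquad\big|\|w\|_N-\|w\|_P\big|\le\Delta_2\|w\|_1 .$$

*The refit.* Put

$$D(a,b)=\mathbb E_y\big|\iota(a,b,y)-\iota(g(a),\phi_B(b),y)\big|,\qquad s(a)=\mathbb E_{b,y}\big|\iota(a,b,y)-\iota(a,\phi_B(b),y)\big| .$$

By (1), $\mathbb E_a\,s(a)=e_B$. Suppose $a$ is covered by $z\in\mathbb B$. Then $\iota(z,\cdot,\cdot)=\iota(a,\cdot,\cdot)$, so the triangle inequality gives $J(\phi_A(a),z)\le e_A(a)+s(a)$. Since $z$ is feasible in step 1,

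$$J(\phi_A(a),g(a))\le e_A(a)+s(a)+4\rho\Delta_1 .$$

Another triangle inequality gives $\mathbb E_bD(a,b)\le e_A(a)+J(\phi_A(a),g(a))$. Therefore

$$\mathbb E_{a,b}\big[\mathbf 1\{a\text{ covered}\}\,D(a,b)\big]\le2e_A+e_B+4\rho\Delta_1 . \tag{2}$$

*Normalization and compression.* Let $\lambda=P_C(a,b)/(P_A(a)P_B(b))$. Suppose $\lambda>0$ and $c=(a,b)$ is covered by $z^*\in\mathbb B$. Since $\iota(a,b,y)=\lambda\,\iota(c,y)$, we have $\|z^*\|_P=1$ and $\|u-\lambda z^*\|_P=D(a,b)$. Also $\|u\|_1\le\rho^2$. Hence

$$\begin{aligned}
\lambda\|\bar u-z^*\|_N&\le\big|\lambda-\|u\|_N\big|+\|u-\lambda z^*\|_N\\
&\le2\|u-\lambda z^*\|_N+\lambda\rho\Delta_2\\
&\le2D(a,b)+(2\rho^2+3\lambda\rho)\Delta_2 .
\end{aligned}$$

The second line uses $\big|\|z^*\|_N-1\big|\le\rho\Delta_2$. Since $z^*$ is feasible in step 3, $\|\tilde z-z^*\|_N\le2\|\bar u-z^*\|_N$. It follows that

$$\lambda\|\tilde z-z^*\|_P\le4D(a,b)+(4\rho^2+8\lambda\rho)\Delta_2 . \tag{3}$$

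The quantity $\|\tilde z-z^*\|_P$ is the error at $c$ before rounding, and rounding adds at most $1/k$.

Now apply $\mathbb E_{a,b}$ to (3) over the pairs for which both $a$ and $c$ are covered. The factor $\lambda$ turns the left side into an average under $P_C$, and $\mathbb E_{a,b}\lambda=1$. The remaining pairs have expected $P_C$-mass at most $2\rho/k$ and error at most $2\rho$. With (2), this gives

$$\mathbb E\,e_C\le8\,\mathbb E\,e_A+4\,\mathbb E\,e_B+16\rho\,\mathbb E\Delta_1+12\rho^2\,\mathbb E\Delta_2+5\rho^2/k . \tag{4}$$

*Sampling error.* We apply Lemma 7 conditionally on the anchors and $\phi_B$, then average using Jensen's inequality. By Lemma 6(c), every ratio with independent arguments has $L^{3/2}$ norm at most $\rho$.

For $\Delta_2$ there are at most $2k^2$ coordinates, each such a ratio, and each has expected estimation error at most $\zeta$. So $\mathbb E\Delta_2\le10k^2\rho\zeta$.

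For $\Delta_1$ there are $2k$ coordinates, namely $\iota(a_i,b,y)$ and $-\iota(a_i,\phi_B(b),y)$. We have $|\iota(a_i,\phi_B(b),y)|\le\rho\sum_j\iota(a_i,b_j,y)$, and the analogous bound holds for the estimation errors. So each coordinate has $L^{3/2}$ norm at most $k\rho^2$ and expected estimation error at most $k\rho\zeta$. Thus $\mathbb E\Delta_1\le10k^2\rho^2\zeta$.

The last three terms of (4) therefore total at most $280k^2\rho^3\zeta+5\rho^2/k\le\eta$. □

**Proof of Theorem 1:** Take the tree of Lemma 2 and set $\eta=\varepsilon/(4H\cdot13^{3d})$. Since $13^{3d}\le(4H)^{23}$, all parameters are polynomial. Build the component models from the leaves upward. By Lemma 4 and induction, a node of height $\ell$ has expected error at most $13^\ell\eta$. At the root this is at most $\varepsilon/(4H)$.

The inside of the root is equivalent to the history $h$, and its outside is the next symbol. Let $h_1,\dots,h_k$ be its anchors. Lemma 9 supplies conditional probabilities $q$ with

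$$\mathbb E\,\|q(\cdot\mid h_i)-p(\cdot\mid h_i)\|_1\le\frac{\varepsilon}{4Hk\rho}.$$

Store these $k$ vectors. Define $\hat p(\cdot\mid h)$ to be a probability vector nearest in $\ell_1$ to $\sum_i\phi(h)_i\,q(\cdot\mid h_i)$. This projection at most doubles the distance to $p(\cdot\mid h)$. So the expected one-step error, for $h$ drawn from $p$, is at most $\varepsilon/H$. After a string that is not a history, predict uniformly.

Finally, consider the processes that follow $p$ for $t$ symbols and $\hat p$ afterward. Consecutive ones differ in $\ell_1$ by the average one-step error at time $t$. Summing over $t$ gives $\mathbb E\|\hat p-p\|_1\le\varepsilon$.

A prediction requires two linear programs of polynomial size at each of polynomially many nodes. Training requires polynomially many such evaluations, traces and calls to Lemma 3. □

## 4. Discovering the Hierarchy

Lemma 4 does not ask where its two components came from. This lets the learner search for a hierarchy when calls and returns are not marked, as long as the hierarchy does not vary between traces. In this section all symbols are steps.

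**Theorem 5.** *Suppose there is an unknown binary tree with leaves $1,\dots,H$, in that order, such that $\operatorname{rank}(X_S;X_{\{1,\dots,H\}\setminus S})\le r$ for the leaf set $S$ of every internal node. With rewinding and given bounds on $r$ and $\kappa$, the conclusion of Theorem 1 holds.*

*Proof.* At $t=0$, predict with $q$. For $t\ge1$, use $X_1,\dots,X_t$ as labels and put $\rho=(r|\Sigma|)^2$. Call a nonempty subset of $\{1,\dots,t\}$ a *cluster* if it is a union of at most two intervals. There are at most $H^4$ clusters.

Draw anchors once for each cluster, and treat singletons as leaves. Process the other clusters in order of size. For each partition of a cluster into two clusters, merge their component models to obtain a candidate $\phi$. Score each candidate on $N$ fresh pairs from $P_C\times P_Y$ by

$$\frac1N\sum_m\big|\hat\iota(c'_m,y'_m)-\hat\iota(\phi(c'_m),y'_m)\big| ,$$

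and keep a candidate of least score. This takes polynomial time whether or not the clusters have low rank. Evaluating a retained model takes fewer than $t$ merges.

Suppose a cluster has rank at most $\rho$ against its outside. Apply Lemma 7 with the single coordinate $\iota(c,y)-\iota(\phi(c),y)$. Its $L^{3/2}$ norm is at most $2k\rho^2$, and its expected estimation error is at most $2k\rho\zeta$. So each score differs from the candidate's error by at most $10k\rho^2\zeta\le\eta$ in expectation. The retained model is therefore within $2H^4\eta$, in expectation, of the candidate from any fixed partition.

It remains to exhibit good partitions. Restrict the unknown tree to $\{1,\dots,t\}$, contracting nodes with one child. Each node now has rank at most $r|\Sigma|$ against its outside. Indeed, marginalizing cannot raise rank, and moving $X_{t+1}$ across a cut multiplies it by at most $|\Sigma|$. By Lemma 6(d), applied to the complement, the difference of two nested nodes has rank at most $\rho$.

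Apply the pivot decomposition from the proof of Lemma 2 to this fixed tree, which has $2t-1$ nodes. Every node of the resulting merge tree covers the leaves of a subtree, or of a subtree with a smaller subtree removed. After empty sets are discarded, we have a recursive partition into clusters of rank at most $\rho$, with depth at most $3d$.

Along this partition, the retained models satisfy the inequality of Lemma 4 with $3H^4\eta$ in place of $\eta$. Divide $\eta$ by $3H^4$ and finish as in Theorem 1. □

## 5. Related Work

The closest result is that of Liu and Moitra (2025), who removed a conditioning assumption from the algorithm of Mahajan et al. (2023). Theorem 1 with no calls and $\kappa=1$ recovers their polynomial learning bound. On the example of Section 2, their bound is exponential. We take from them the use of sampled histories to span the predictions and of sampled futures to estimate distances. They observed that $\ell_1$ projection can double the error at each step, and avoided this by projecting in relative entropy. We tolerate constant losses by using logarithmic depth. The product of two estimated vectors, which our refit addresses, does not arise in their setting. Golowich et al. (2025) learn from queries under a different assumption, low rank of a matrix of logits. Talvitie and Singh (2011) pursue models for restricted questions by tracking the predictions of interest directly.

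The interface rank adapts the Hankel ranks of tree series (Bozapalidis & Louscou-Bozapalidou, 1983) and nested words (Labai & Makowsky, 2016). Weighted tree automata can be learned from exact values and equivalence queries (Habrard & Oncina, 2006). Spectral algorithms learn them from samples, with guarantees that depend on singular values (Bailly et al., 2010; Cohen et al., 2014).

The assumption of Theorem 5 is low hierarchical Tucker rank (Hackbusch & Kühn, 2009). Analyses of tensor cross approximation also use balanced recursions, but lose factors involving rank and conditioning at each level (Savostyanov, 2014; Qin et al., 2022). Cedillo Vayson de Pradenne and Cotler (2026) learn tree tensor networks properly and agnostically from quantum copies, in polynomial time for fixed bond dimension and accuracy. We know of no earlier algorithm that learns general low-rank tree distributions from conditional samples in time polynomial in the rank.

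Our supporting tools are classical. Lemma 2 uses the depth reduction of Brent (1974) and Valiant et al. (1983). Lemma 6(a) is the barycentric spanner of Awerbuch and Kleinberg (2008). Lemma 3 combines a rejection particle filter, as used by Silver and Veness (2010), with likelihood weighting (Fung & Chang, 1989). Its truncation argument is of the kind used by Chatterjee and Diaconis (2018).

## 6. Conclusion

We have shown that, with conditional samples and visible calls and returns, a hierarchy of options can be learned at a cost polynomial in its interface rank. This holds even when every accurate flat model has exponential rank. An unmarked hierarchy can be learned too, if it is the same in every trace.

The guarantees concern a fixed behavior policy, the polynomials have large degree, and the output is not a linear PSR. Also, $\kappa$ can be exponential when a saved state fixes a deep stack of hidden variables. We leave open that case, and the case of unmarked hierarchies that vary between traces.

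## Appendix

**Consequences of Low Rank:** We first collect the general facts used above.

**Lemma 6.**

*(a) A finite family of vectors spanning dimension at most $\rho$ has a subfamily of size at most $\rho$ that expresses every member with coefficients in $[-1,1]$.*

*(b) If $\operatorname{rank}(A;Y)\le\rho$, there is a distribution $\mu$ with $P(a,y)\le\rho\,\mu(a)P_Y(y)$ for all $a,y$.*

*(c) If each of two or three groups has rank at most $\rho$ against the rest, then $\mathbb E\,\iota^{3/2}\le\rho$ for independent arguments.*

*(d) $\operatorname{rank}(A,B;Y)\le\operatorname{rank}(A;B,Y)\cdot\operatorname{rank}(B;A,Y)$.*

*Proof.* For (a), choose a basis of maximum volume from the family and use Cramer's rule.

For (b), apply (a) to the vectors $P(\cdot\mid y)$ and let $\mu$ be the average of the chosen ones.

For (c), the quantity equals $\mathbb E_P\,\iota^{1/2}$, taken under the joint law. With three groups, $\operatorname{rank}(B;Y)\le\rho$ by marginalization. Two uses of (b) then give

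$$\iota(a,b,y)\le\rho^2\,\frac{\mu(a)}{P_A(a)}\,\frac{\mu'(b)}{P_B(b)} .$$

Each fraction has mean at most 1, so Cauchy–Schwarz gives the claim. With two groups, one use of (b) and Jensen's inequality suffice.

For (d), let $U$ be the span of the functions $P(\cdot,b,y)$ and $V$ the span of the functions $P(a,\cdot,y)$. Every slice $P(\cdot,\cdot,y)$ lies in $U\otimes V$. □

**Lemma 7.** *Let $V_1,\dots,V_N$ be independent copies of a random vector $V$ with coordinates $V^j$. Let $\hat V_1,\dots,\hat V_N$ be arbitrary random vectors. Then*

$$\mathbb E\sup_{\|w\|_1\le1}\Big|\frac1N\sum_m|\langle w,\hat V_m\rangle|-\mathbb E|\langle w,V\rangle|\Big|\le\frac4{N^{1/3}}\sum_j\big(\mathbb E|V^j|^{3/2}\big)^{2/3}+\frac1N\sum_m\mathbb E\|\hat V_m-V_m\|_1 .$$

*Proof.* Replacing $\hat V_m$ by $V_m$ costs at most the last term. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound what remains by $\frac4N\,\mathbb E\max_j|\sum_m\epsilon_mV_m^j|$, where the $\epsilon_m$ are independent signs. Bound the maximum by the sum over $j$, and use

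$$\mathbb E\Big|\sum_m\epsilon_mV_m^j\Big|\le\mathbb E\Big(\sum_m|V_m^j|^2\Big)^{1/2}\le\mathbb E\Big(\sum_m|V_m^j|^{3/2}\Big)^{2/3}\le\big(N\,\mathbb E|V^j|^{3/2}\big)^{2/3}.\qquad\square$$

**Balancing the Hierarchy:** Give calls two children, steps one, and returns none. Add a padding symbol $*$, which counts as a return. A string is the preorder listing of a tree exactly when its first unmatched return is its last symbol, and we identify trees with their listings. The two children of a call are the callee's execution and the rest of the caller's execution.

A history $h$ of length $t$ with $\ell$ unmatched calls extends to the tree $T(h)=h\,*^{\ell+1}$, which has at most $2H-1$ symbols. A *context* is a tree in which one leaf is a hole $\circ$. We write $G[s]$ for the result of filling the hole of $G$ with $s$. For $\sigma\in\Sigma$, put $f(T(h),\sigma)=p(h\sigma)$ when $h$ is a history of length $t$, and let $f$ vanish on all other trees.

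**Lemma 8.** *Let $R=r|\Sigma|H^2$. The matrix $f(G[s],\sigma)$, with trees $s$ as rows and pairs $(G,\sigma)$ as columns, has rank at most $R$. The matrix $f(G[K[s]],\sigma)$, with contexts $K$ as rows and triples $(G,s,\sigma)$ as columns, has rank at most $R^2$.*

*Proof.* The first matrix has three kinds of nonzero rows.

- *The tree $s$ contains no $*$.* Fix $m=|s|$ and the number $i$ of symbols before the hole. Nonzero columns have $G=u\circ v\,*^\ell$ with $|v|=t-i-m$ and $\ell\ge1$, and their entries are $p(usv\sigma)$. Such columns are sums of columns of $\mathcal D^{\rm ret}_{i,i+m}$. There are at most $t^2$ choices of $(i,m)$, each contributing rank at most $r$.
- *$s=w\,*^\ell$ with $\ell\ge1$ and $w$ a nonempty string over $\Sigma$.* Then $w\sigma$ is local. Fix $|w|$ and $\sigma$. Nonzero columns have $G=u\circ*^{\ell'}$ with $|u|=t-|w|$, and their entries $p(uw\sigma)$ come from $\mathcal D^{\rm in}_{|u|,t+1}$. These rows contribute rank at most $t|\Sigma|r$.
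- *$s=*$.* This is a single row.

The total is at most $rt^2+r|\Sigma|t+1\le R$.

For the second matrix, choose at most $R$ rows $s_i$ and at most $R$ columns $(G_j,\sigma_j)$ that span the rows and columns of the first. Expanding first in $s$ and then in $(G,\sigma)$ gives

$$f(G[K[s]],\sigma)=\sum_{i,j}\beta_i(s)\,\gamma_j(G,\sigma)\,f(G_j[K[s_i]],\sigma_j),$$

with coefficients that do not depend on $K$. □

*Proof of Lemma 2.* A *piece* of a tree is a subtree, or a context obtained from a subtree by removing a smaller subtree. We also allow the empty piece. The *size* of a piece is its number of symbols. Its *type* records whether it is a tree or a context, and which positions it occupies in the listing of the whole tree.

The positions form at most two intervals, so there are at most $2(2H)^4$ types. The type of a nonempty context also locates its hole. The hole lies between the two intervals, or at the end if there is only one.

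*The labels.* Let a piece have size $m\ge1$. If it is a tree, its *pivot* is the deepest node whose subtree contains more than $m/2$ of its symbols. If it is a context, the pivot is the deepest such node among the ancestors of the hole.

Removing the pivot leaves three parts, some possibly empty: the context above the pivot, and the pieces rooted at its children. For a tree, all three have size at most $m/2$. For a context, the only possible exception is a child not containing the hole, which is a tree. So two rounds of splitting at least halve the size, and after $d$ rounds all pieces are empty.

Starting from $T(h)$, this assigns a piece to each address $\alpha\in\{1,2,3\}^{\le d}$, where part 1 is the one above the pivot. The label at $\alpha$ is the symbol and position of the pivot, or a blank for an empty piece. Blanks and labels carrying $*$ are the padding values. Each label takes at most $2H(|\Sigma|+1)$ values.

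Let $\Pi_\alpha$ be the tuple of labels at and below $\alpha$. It determines, and is determined by, the piece at $\alpha$ together with its positions. (Counting calls and returns distinguishes trees from contexts.)

*The rank of $\Pi_\alpha$.* Whether a node is the pivot of a piece depends only on the sizes of the three parts it leaves and on which part holds the hole. So replacing one part by another piece of the same type changes neither the pivot nor the type of the whole. Apply this repeatedly from $\alpha$ up to the root. Replacing the piece at $\alpha$ by one of the same type then yields a tree with exactly the same labels outside $\Pi_\alpha$.

Consider the joint probability matrix of $\Pi_\alpha$ and its outside, restricted to rows of one type. By the preceding paragraph, each nonzero column is a function $s\mapsto f(G[s],\sigma)$ for a tree type, or $K\mapsto f(G[K[s]],\sigma)$ for a context type. The empty type has a single row. By Lemma 8, the whole matrix has rank at most $\rho_0=2(2H)^4R^2$.

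*The merge tree.* At each address with $|\alpha|<d$, merge $\Pi_{\alpha2}$ with $\Pi_{\alpha3}$. Merge the result with the label at $\alpha$, and then with $\Pi_{\alpha1}$. This binary tree has depth at most $3d$. By Lemma 6(d), its width is at most $\rho=2H(|\Sigma|+1)\rho_0^2$. □

**Estimating Probability Ratios:** We first construct a distribution close to $p$ whose conditional probabilities can be evaluated exactly.

**Lemma 9.** *Let $M\ge1$ and $\delta=H\sqrt{|\Sigma|\kappa/M}$. There is a random distribution $Q$ on traces with $\mathbb E\|Q-p\|_1\le\delta$, whose conditional probabilities $q(\cdot\mid h)$ can each be evaluated with at most $HM$ simulation steps. For an independent history $h$ of any fixed length drawn from $p$, we have $\mathbb E\|q(\cdot\mid h)-p(\cdot\mid h)\|_1\le2\delta$.*

*Proof.* Attach to each string a multiset of saved states, called its *cloud*. The cloud of the empty string holds the initial state. If $h$ has a nonempty cloud, run $M$ independent single steps, each from a uniformly chosen member. Let $q(\sigma\mid h)$ be the fraction that produce $\sigma$, and let their new states form the cloud of $h\sigma$. If the cloud of $h$ is empty, then $Q(h)=0$, and we take $q(\cdot\mid h)$ to be uniform. Clouds are generated on demand and cached, so all queries refer to one $Q$.

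Let $\nu_h$ be the average of $p(\cdot\mid\xi)$ over the cloud of $h$. Put $Q^{(i)}(hv)=Q(h)\nu_h(v)$ for $|h|=i$, so that $Q^{(0)}=p$ and $Q^{(H)}=Q$. If $(\sigma_m,\xi_m)$ are the results of the runs from $h$, then

$$Q^{(i+1)}(h\sigma v)=Q(h)\cdot\frac1M\sum_m\mathbf 1\{\sigma_m=\sigma\}\,p(v\mid\xi_m).$$

Condition on the clouds through level $i$. The summands are independent with mean $\nu_h(\sigma v)$. They are bounded by $F(\sigma v)=\sup_{\xi\in\Xi(h\sigma)}p(v\mid\xi)$, and $\sum F\le|\Sigma|\kappa$. The expected $\ell_1$ deviation of their average is therefore at most

$$\sum_{\sigma,v}\sqrt{F(\sigma v)\nu_h(\sigma v)/M}\le\sqrt{|\Sigma|\kappa/M}.$$

Weighting by $Q(h)$ and summing over $h$ and $i$ proves the first claim. The second follows by summing the inequality

$$p(h)\,|q(\sigma\mid h)-p(\sigma\mid h)|\le|Q(h\sigma)-p(h\sigma)|+q(\sigma\mid h)\,|Q(h)-p(h)| .\qquad\square$$

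*Proof of Lemma 3.* Restrict $Q$ to the first $t+1$ symbols, and condition on $Q$ for now.

*Marginals.* Let $A$ be one group, and let $Y$ collect the others. For each string $x$, the values $A(x)$ and $Y(x)$ report complementary sets of positions. Let $L_A(x)$ and $L_Y(x)$ be the products of $q(x_i\mid x_{<i})$ over these two sets. Then $Q(x)=L_A(x)L_Y(x)$.

To estimate the probability of a value $a$, generate a string from left to right, starting with weight 1. At a position reported by $a$, write the reported symbol and multiply the weight by its $q$-probability. At any other position, draw from $q$. Output $Z$, equal to the weight if the resulting string $x$ has $A(x)=a$, and zero otherwise.

A string with $A(x)=a$ is generated with probability $L_Y(x)$ and has weight $L_A(x)$. Hence $\mathbb EZ=Q_A(a)$. Let $\hat P_A(a)$ be the average of $M$ independent outputs.

Take $\mu$ from Lemma 6(b) and let $\theta>0$. If $Q(x)>0$ and $L_A(x)>\theta\mu(A(x))$, then

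$$Q(x)>2P(x)\qquad\text{or}\qquad\frac{P_Y(Y(x))}{L_Y(x)}>\frac{\theta}{2\rho},$$

since otherwise $L_A=Q/L_Y\le2\rho\mu P_Y/L_Y\le\theta\mu$. The first event has $Q$-probability at most $\|Q-P\|_1$. For the second, note that

$$\mathbb E_Q\frac{P_Y(Y)}{L_Y}\le\sum_yP_Y(y)\sum_{x:\,Y(x)=y}L_A(x)\le1 .$$

The last step holds because $L_A(x)$ is the probability of generating $x$ when the positions reported by $y$ are fixed. By Markov's inequality, the second event has probability at most $2\rho/\theta$.

Split $Z$ according to whether it exceeds $\theta\mu(a)$. The lower part has second moment at most $\theta\mu(a)Q_A(a)$. The means of the upper parts sum, over $a$, to $Q\{L_A>\theta\mu(A)\}$. Using Cauchy–Schwarz for the lower parts,

$$\sum_a\mathbb E\big|\hat P_A(a)-Q_A(a)\big|\le\sqrt{\theta/M}+2\|Q-P\|_1+4\rho/\theta .$$

Choose $\theta=M^{1/3}$ and average over $Q$. This gives

$$\sum_a\mathbb E\big|\hat P_A(a)-P_A(a)\big|\le\delta':=5\rho M^{-1/3}+3\delta . \tag{5}$$

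*Ratios.* We treat three groups; the argument for two is the same. From $(a,b,y)$, read off the reported string $x$ and recompute its labels. Put $Q(a,b,y)=Q(x)$ if they reproduce $(a,b,y)$. Put $Q(a,b,y)=0$ if they do not, or if no valid string is reported. For a clipping level $\tau$, define

$$\hat\iota(a,b,y)=\min\Big\{\tau,\ \frac{Q(a,b,y)}{\hat P_A(a)\hat P_B(b)\hat P_Y(y)}\Big\},$$

with value zero if the denominator vanishes.

Let $\gamma\le1/10$. By (5) and Markov's inequality, all three marginal estimates have relative error at most $\gamma$, except with probability $3\delta'/\gamma$. When they do, the true denominator divided by the estimated one lies within $4\gamma$ of 1. Since clipping is 1-Lipschitz,

$$\big|\hat\iota-\min\{\tau,\iota\}\big|\le\frac{2\,|Q(a,b,y)-P(a,b,y)|}{P_A(a)P_B(b)P_Y(y)}+4\gamma\iota .$$

Otherwise the left side is at most $\tau$. By Lemma 6(c), $\mathbb E(\iota-\tau)_+\le\rho/\sqrt\tau$. Altogether,

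$$\mathbb E|\hat\iota-\iota|\le\frac\rho{\sqrt\tau}+4\gamma+2\delta'+\frac{3\tau\delta'}\gamma .$$

Take $\tau=(4\rho/\zeta)^2$ and $\gamma=\zeta/16$. Then choose $M$ so that $\delta'\le\zeta\gamma/(12\tau)$. Each term is at most $\zeta/4$, and $M$ is polynomial in the stated parameters. □
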